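# Distribution-Free Minimax Support Estimation with Kernels, and Exponential Rates on Singular Analytic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the support of a distribution can be learned from $n$ noiseless samples when no density is assumed. An estimate must carry mass $1-\alpha$. Its error is the largest violation of an equation satisfied by the distribution and of unit norm in a reproducing kernel Hilbert space. For every normalized measurable kernel with separable Hilbert space, and for $50/n\le\alpha\le1/4$, we show that the minimax error is a Kolmogorov width of index $\alpha n$, up to universal factors in the width and in the index. The Tikhonov spectral estimator attains it with a leave-one-out choice of parameters. We then consider compact real analytic sets of dimension $d$, with arbitrary singularities. Under a lower bound on the sampling measure, a spectral estimator with the Cauchy kernel has Hausdorff error $\exp(-cn^{1/d})$. Over classes of such sets with fixed, sufficiently large complexity, no estimator improves on this except in the value of $c$.

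## 1 Introduction

This paper asks how fast a support can be learned when the distribution has no density and the support is not a manifold. The question is part of a broader effort to describe the geometry of complex data under weak assumptions.

The classical estimator is a union of balls around the data [7]. Faster rates are known under regularity assumptions. A $d$-dimensional $C^k$ manifold, with positive reach and a density bounded above and below, can be estimated at the Hausdorff rate $(\log n/n)^{k/d}$ [2, 9]. Polynomial rates are also known for unions of immersed manifolds [1]. Polynomial kernels have been used for full-dimensional supports [18] and for algebraic or semialgebraic ones [12, 13]. We are not aware of an optimal rate for analytic sets with general singularities.

We work in the framework of De Vito, Rosasco and Toigo [5], where the data live in a probability space with a reproducing kernel. The functions that vanish on the support form the null space of an integral operator, and this space is estimated by spectral regularization. They proved consistency for completely regular kernels. They also pointed out three difficulties: there is no natural risk, cross-validation is unavailable, and learning rates are missing. Later work gave a data-driven threshold and upper bounds under spectral conditions on the distribution [6, 15].

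We address these difficulties without any condition on the distribution. Our contribution has two parts.

- **A minimax theorem for every kernel.** We measure an estimate by the mass it misses and by how far it violates the equations of the distribution. The best possible trade-off is given by Kolmogorov widths, and the Tikhonov estimator attains it with a leave-one-out rule (Theorems 1 and 2). We also compare estimators at each individual distribution (Theorem 3).
- **The optimal rate on singular analytic sets.** With one fixed kernel, the spectral estimator recovers compact real analytic sets at the Hausdorff rate $\exp(-cn^{1/d})$, given a lower bound on the sampling measure. This rate is minimax up to $c$ (Theorems 4 and 5). Crossings, tangencies, cones and cusps are all allowed.

Several ingredients come from earlier work. The acceptance test is a leverage test of the kind used in selective regression [16]. Our independent sets are a scale-sensitive version of the star number [11], and we find them by the maximal volume principle [10]. The leave-one-out count is in the spirit of the jackknife+ [4]. The passage from such a count to a tail bound follows [3]. Exponential approximation of analytic functions by kernels is classical, see [14].

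Section 2 defines the risk and Section 3 the algorithm. Section 4 contains the general theory, and Section 5 treats analytic supports. All proofs are in the supplementary material.

## 2 A risk without a reference measure

Let $X$ be a measurable space and $K$ a real measurable reproducing kernel with $K(x,x)=1$. We assume that its Hilbert space $\mathcal H$ is separable, and write $K_x=K(\cdot,x)$. For a probability measure $\rho$ let
$$T=\int K_x\otimes K_x\,d\rho(x).$$
The space $\ker T$ consists of the $f\in\mathcal H$ that vanish $\rho$-almost everywhere. We call them the *equations* of $\rho$. As in [5], let $P_\rho$ be the projection onto $(\ker T)^\perp$ and $F_\rho(x)=\langle P_\rho K_x,K_x\rangle$.

No estimator can locate the whole support uniformly over all $\rho$, because a distant atom of tiny mass is unlikely to be seen. We therefore allow an estimate to miss a little mass, but we control every point that it accepts.

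**Definition 1.** The *slack* of a set $Y\subset X$ is
$$\Delta_\rho(Y)=\sup_{x\in Y}\sqrt{1-F_\rho(x)}=\sup\{|f(x)|:\ x\in Y,\ f\in\ker T,\ \|f\|\le1\}.$$
Let $A\subset X$ be measurable. An estimator $\hat X=\hat X(x_1,\dots,x_n)$ is *$(\alpha,\varepsilon)$-accurate on $A$* if, for every $\rho$ with $\rho(A)=1$, an i.i.d. sample gives
$$\rho(\hat X)\ge1-\alpha\quad\text{and}\quad\Delta_\rho(\hat X)\le\varepsilon$$
with probability at least $3/4$. The infimum of the achievable $\varepsilon$ is denoted by $\varepsilon_n^*(A,\alpha)$.

When $K$ is completely regular, the support is the only closed set with full mass and zero slack. The definition makes sense for every kernel, and we will not assume complete regularity.

**Definition 2.** The *Kolmogorov width* of $A$ is
$$w_N(A)=\inf_{\dim V\le N}\ \sup_{x\in A}\operatorname{dist}(K_x,V),$$
where $V$ ranges over subspaces of $\mathcal H$. Points $z_1,\dots,z_M$ are *$\varepsilon$-independent* if each $K_{z_i}$ is at distance greater than $\varepsilon$ from the span of the others.

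**Proposition 1.**

(i) If $0\le\varepsilon<w_M(A)$, then $A$ contains $M+1$ points that are $\varepsilon$-independent.

(ii) If $A$ contains $4N$ points that are $\varepsilon$-independent, with $N\geq1$, then $\varepsilon<2w_N(A)$.

## 3 Spectral Algorithms without Cross-Validation

We first reduce the two parameters of the Tikhonov estimator to one, and then choose that parameter from the data.

### 3.1 A Variational Form of the Estimator

Let $S=(x_1,\dots,x_n)$ have kernel matrix $\mathbf K_n$, and let $\mathbf k_x=(K(x_i,x))_{i\le n}$. For $\gamma>0$ put
$$F_n^\gamma(x)=\mathbf k_x^\top(\mathbf K_n+\gamma I)^{-1}\mathbf k_x .$$
This is the estimator of [5] with $\lambda=\gamma/n$. Define also the *score*
$$s_S(x)=\sup_{\|f\|\le1}\Big(f(x)^2-\sum_{i}f(x_i)^2\Big)\in[0,1].$$
The score can only decrease when points are added to $S$.

**Lemma 1.** For $\gamma>0$,
$$1-F_n^\gamma(x)=\gamma\,\sup_{f\ne0}\frac{f(x)^2}{\sum_if(x_i)^2+\gamma\|f\|^2}.\tag{1}$$
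Hence $s_S(x)\le\gamma$ if and only if $F_n^\gamma(x)\ge1-\gamma$. Moreover, $s_{S\setminus i}(x_i)>\gamma$ if and only if the $i$-th diagonal entry of $\mathbf K_n(\mathbf K_n+\gamma I)^{-1}$ exceeds $1/2$.

### 3.2 Leave-One-Out Regularization

Fix $\alpha\in[50/n,1)$ and let $N=\lfloor\alpha n/50\rfloor$. For a sample $S$ of any size, let $\gamma(S)$ be the $4N$-th largest of the scores $s_{S\setminus i}(x_i)$. If $S$ has fewer than $4N$ points, set $\gamma(S)=0$. The estimator is
$$\gamma_n=\max_{t\le n}\gamma(x_1,\dots,x_t),\qquad X_n=\{x:\ s_S(x)\le\gamma_n\}.\tag{2}$$
When $\gamma_n>0$, this is the Tikhonov level set with regularization $\lambda=\gamma_n/n$ and offset $\tau=\gamma_n$. By Lemma 1, $\gamma_n$ can be found by bisection using only the kernel matrix. The sole input is the tolerated mass $\alpha$.

## 4 Theoretical Analysis: Minimax Optimality

**Theorem 1.** Let $\alpha n\ge50$. For every $\rho$,
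$$\mathbb P\big(\rho(X_n)<1-\alpha\big)\le e^{-\alpha n/14}.$$
For every measurable $A$ with $\rho(A)=1$, almost surely,
$$\Delta_\rho(X_n)\le\sqrt{\gamma_n}\le2\,w_{\lfloor\alpha n/50\rfloor}(A).$$

**Theorem 2.** If $0<\alpha\le1/4$, no estimator is $(\alpha,\varepsilon)$-accurate on $A$ with $\varepsilon<w_{\lceil22\alpha n\rceil}(A)$. Consequently, for $50/n\le\alpha\le1/4$,
$$w_{\lceil22\alpha n\rceil}(A)\ \le\ \varepsilon_n^*(A,\alpha)\ \le\ 2\,w_{\lfloor\alpha n/50\rfloor}(A).$$

Three remarks are in order. First, the estimator does not know $A$, while the lower bound applies to estimators that do. Second, $\sqrt{\gamma_n}$ is an observable bound on the slack. Third, there are no source conditions, eigenfunction bounds or logarithmic factors.

**Corollary 1.** Let $K$ be a Matérn kernel on $\mathbb R^D$ of non-integer order $\nu>0$, so that $\mathcal H=H^{\nu+D/2}$. Let $A$ be compact, with covering numbers of order $r^{-d}$ at all radii $r\le1$, for some $d>0$. Then $\varepsilon_n^*(A,\alpha)\asymp(\alpha n)^{-\nu/d}$ for $50/n\le\alpha\le1/4$, and $X_n$ attains this rate.

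The set $A$ may be fractal. The Laplacian kernel is the case $\nu=1/2$.

The next result holds at each distribution, rather than in the worst case. Let $Y_m$ be the set of $x$ for which $K_x$ is within $\varepsilon$ of the span of $K_{x_1},\dots,K_{x_m}$. This is the unregularized spectral estimator, and its slack is almost surely at most $\varepsilon$.

**Theorem 3.** Let $\hat X$ use $n$ samples and have slack at most $\varepsilon$ with probability at least $3/4$ under every finitely supported distribution. Then, for every $\rho$,
$$\mathbb E\,\rho(X\setminus\hat X)\ \ge\ \tfrac12\,\mathbb E\,\rho(X\setminus Y_{2n^2}).$$

The square cannot be removed. Take $\varepsilon=0$ and a normalized kernel on $[0,1]$ built from the polynomials of degree less than $M$. With $n=\lceil3\sqrt M\rceil$, output $[0,1]$ if the observations are distinct, and the sample otherwise. This rule satisfies the hypothesis: either the distribution has at least $M$ atoms and no nonzero equation, or a repetition occurs with probability at least $3/4$. It misses nothing under Lebesgue measure, whereas $Y_m$ has measure zero for $m<M$.

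## 5 Analysis of Singular Supports

We now return to Euclidean distance. Throughout this section $1\le d<D$, and $K$ is the Cauchy kernel
$$K(x,y)=(1+|x-y|^2)^{-1},\qquad x,y\in\mathbb R^D.$$

**Definition 3.** Let $B\ge2$, let $Z\subset\mathbb R^D$ be nonempty and compact, and let $\rho(Z)=1$. We consider three conditions.

- **(P) Parametrization.** $Z$ is the union of the images of at most $B$ maps $\varphi_j:[-1,1]^d\to\mathbb R^D$. Each extends holomorphically to the complex $1/B$-neighborhood of the cube, with modulus at most $B$.
- **(E) Local equations.** For each $z\in Z$ there is a function $f_z$, holomorphic and bounded by $1$ on the complex ball of radius $1/B$ about $z$. At real points of this ball it is real, vanishes on $Z$, and satisfies $|f_z(x)|\ge(\operatorname{dist}(x,Z)/B)^B$.
- **(M) Mass.** For all $j$ and all Borel sets $U$, the Lebesgue measure of $\varphi_j^{-1}(U)$ is at most $B\rho(U)^{1/B}$.

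The pairs $(Z,\rho)$ satisfying all three form the class $\mathcal A(B,d)$. For such a pair, $Z$ is the support of $\rho$.

A compact set is *real analytic* if, near each of its points, it is the zero set of a real analytic function. Let $\mathrm{vol}_d$ denote $d$-dimensional Hausdorff measure.

**Proposition 2.** Every nonempty compact real analytic set $Z$ of dimension at most $d$ satisfies (P) and (E) for some $B$. Suppose also that every nonempty relatively open subset of $Z$ has positive $\mathrm{vol}_d$ measure, and that $\rho$ dominates a positive multiple of $\mathrm{vol}_d|_Z$. Then $(Z,\rho)\in\mathcal A(B,d)$ for some $B$.

Pieces of different dimensions are also allowed by Definition 3, since the $\varphi_j$ may be degenerate.

**Theorem 4.** There are $c,C>0$, depending only on $B$ and $D$, with the following properties. Let $Z$ satisfy (P) and (E), let $\rho(Z)=1$, let $\alpha n\geq 50$, and put $\varepsilon_n=\exp(-c(\alpha n)^{1/d})$.

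(i) If $(\alpha n)^{1/d}\ge C\log n$, then almost surely every point of $X_n$ is within $\varepsilon_n$ of $Z$.

(ii) Assume (M) as well. Let $0<\theta\le c$, $\alpha\le e^{-C/\theta}$ and $\theta(\alpha n)^{1/d}\ge C\log n$. With $\gamma=\gamma_n+e^{-n}$, define
$$X_n^\theta=\{x:\ F_n^\gamma(x)\ge1-\gamma^{1-\theta}\}.$$
Then, with probability at least $1-e^{-\alpha n/14}$,
$$Z\subset X_n^\theta\quad\text{and}\quad d_H(X_n^\theta,Z)\le\varepsilon_n .$$

**Theorem 5.** There are $B_0,C>0$, depending only on $D$, such that for $B\ge B_0$, every $n$ and every estimator $\hat X$,
$$\sup_{(Z,\rho)\in\mathcal A(B,d)}\mathbb P\big(d_H(\hat X,Z)\ge\exp(-Cn^{1/d})\big)\ge\tfrac16 .$$

We comment on these results.

First, fixing $\theta$ and $\alpha$ as functions of $B$ and $D$ gives the error $\exp(-c'n^{1/d})$ for large $n$. The minimax Hausdorff rate is therefore $\exp(-\Theta(n^{1/d}))$. The choice $\alpha=1/\log n$, $\theta=(\log\log n)^{-1/2}$ needs neither $B$ nor $d$. On every class $\mathcal A(B,d)$ it gives $\exp(-c(n/\log n)^{1/d})$ for large $n$.

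Second, part (i) holds for every distribution on $Z$, including one concentrated at the singularities. By Theorem 1, the same set carries mass $1-\alpha$ with high probability.

Third, the Cauchy kernel is not completely regular, since its Hilbert space consists of analytic functions. Nor do the local equations $f_z$ have to belong to $\mathcal H$. Regularization is what lets us use them: by (1), the estimator also respects functions that only nearly vanish on the data.

## 6 Conclusions

We introduced a risk for support estimation that needs no reference measure, and determined its minimax value for every kernel up to universal factors. A leave-one-out Tikhonov estimator attains it. With an analytic kernel and a wider offset, the same method attains the optimal Hausdorff rate on singular analytic sets.

Our results concern noiseless data. The constants in Section 5 depend on the ambient dimension, and the exponential rates require correspondingly high numerical precision. Sets with boundary, such as a segment, are not real analytic and are not covered by Theorem 4.

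# Supplementary Material

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Let $G=\sum_iK_{x_i}\otimes K_{x_i}$. The Woodbury identity and $K(x,x)=1$ give
$$1-F_n^\gamma(x)=\gamma\langle(G+\gamma)^{-1}K_x,K_x\rangle .$$
Equation (1) is the variational formula for the right-hand side. By homogeneity, $s_S(x)\le\gamma$ says exactly that the supremum in (1) is at most $1$.

The $i$-th diagonal entry of $\mathbf K_n(\mathbf K_n+\gamma I)^{-1}$ is $\langle(G+\gamma)^{-1}K_{x_i},K_{x_i}\rangle$. By the Sherman–Morrison formula it equals $u/(1+u)$, where $u$ is the same quantity with $x_i$ removed from $G$. Finally, $u>1$ if and only if $s_{S\setminus i}(x_i)>\gamma$. ∎

**Lemma 2.** Let $S$ be a finite sample and $N\ge1$.

(i) If $S\subset A$, then $\gamma(S)\le4w_N(A)^2$.

(ii) At most $4N$ indices $i$ satisfy $s_{S\setminus i}(x_i)>\gamma(S\setminus i)$.

*Proof.* (i) Let $w>w_N(A)$ and $\gamma=4w^2$. Choose $V$ of dimension at most $N$ within distance $w$ of every $K_x$, $x\in A$. Let $J=\{i:s_{S\setminus i}(x_i)>\gamma\}$, and suppose that $J$ is nonempty.

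Deleting the points outside $J$ can only increase the scores. Let $G_J=\sum_{i\in J}K_{x_i}\otimes K_{x_i}$. By Lemma 1 applied to this subsample,
$$|J|/2<\operatorname{tr}\big[G_J(G_J+\gamma)^{-1}\big].$$
The eigenvalues of $G_J$ after the $N$-th sum to at most $\sum_{i\in J}\operatorname{dist}(K_{x_i},V)^2\le|J|w^2$. The trace is therefore at most $N+|J|/4$, so $|J|<4N$. Hence $\gamma(S)\le4w^2$, and we let $w\downarrow w_N(A)$.

(ii) Let $J$ be the set of these indices, and let $i\in J$ minimize $\gamma(S\setminus i)$. For every other $j\in J$,
$$s_{S\setminus\{i,j\}}(x_j)\ge s_{S\setminus j}(x_j)>\gamma(S\setminus j)\ge\gamma(S\setminus i).$$
At most $4N-1$ leave-one-out scores of $S\setminus i$ exceed $\gamma(S\setminus i)$. Hence $|J|\le4N$. ∎

**Proof of Proposition 1.** (i) Let $v$ be the supremum of the volumes of the parallelepipeds spanned by $K_{z_0},\dots,K_{z_M}$, with $z_i\in A$. Since $w_M(A)>0$, we have $0<v\le1$. Choose a tuple with volume $v'>v\varepsilon/w_M(A)$, and let $V_i$ be the span of its vectors other than $K_{z_i}$. Replacing $z_i$ by any $x\in A$ shows that
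$$v'\,\frac{\operatorname{dist}(K_x,V_i)}{\operatorname{dist}(K_{z_i},V_i)}\le v .$$
The supremum of the numerator over $x$ is at least $w_M(A)$. Thus $\operatorname{dist}(K_{z_i},V_i)>\varepsilon$.

(ii) Let $S$ consist of the $4N$ points. Testing with a unit vector orthogonal to the other kernel sections shows that every leave-one-out score exceeds $\varepsilon^2$. So $\gamma(S)>\varepsilon^2$, and Lemma 2(i) applies. ∎

## B Proofs for Section 4

**Proof of Theorem 1.** *Slack.* Since $\ker T$ is separable, almost surely all its elements vanish at all sample points. Then $f(x)^2\le\gamma_n\|f\|^2$ for $x\in X_n$ and $f\in\ker T$. Almost surely the sample lies in $A$, and Lemma 2(i), applied to each initial segment, gives $\gamma_n\le4w_N(A)^2$.

*Mass.* Write $S_t=(x_1,\dots,x_t)$ and $E_t=\{x:s_{S_t}(x)\le\gamma(S_t)\}$. The set $E_t$ depends symmetrically on $S_t$, and $E_t\subset X_n$ for $t\le n$. Put
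$$I_t=\mathbf 1\{x_t\notin E_{t-1}\},\qquad p_t=1-\rho(E_{t-1}),\qquad W=\sum_{n/2<t\le n}I_t .$$

Let $\mathcal G_t$ be generated by the unordered sample $S_t$ and by $x_{t+1},\dots,x_n$. Each $I_u$ with $u>t$ is $\mathcal G_t$-measurable. Exchangeability and Lemma 2(ii) give $\mathbb P(I_t=1\mid\mathcal G_t)\le4N/t$. Conditioning in increasing order of $t$, and using $\sum_{n/2<t\le n}1/t\le1$, we get
$$\mathbb Ee^{W}\le e^{4(e-1)N}\le e^{7N}.$$

In the forward direction, $\mathbb E[e^{-I_t}\mid S_{t-1}]\le e^{-bp_t}$ with $b=1-1/e$. Hence $\mathbb E\exp(b\sum p_t-W)\le1$, with the sum over the same range of $t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac b2\sum p_t\Big)\le e^{7N/2}.$$
Now $\sum p_t\ge\frac n2(1-\rho(X_n))$ and $b/4>1/7$. Markov's inequality yields
$$\mathbb P(\rho(X_n)<1-\alpha)\le e^{7N/2-\alpha n/7}\le e^{-\alpha n/14}.\qquad∎$$

**Proof of Theorem 2.** Let $M=\lceil22\alpha n\rceil$, and suppose that $\hat X$ is $(\alpha,\varepsilon)$-accurate with $\varepsilon<w_M(A)$. By Proposition 1, choose $\varepsilon$-independent points $z_0,\dots,z_M\in A$.

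Let $\rho_0$ give mass $p=1/(8n)$ to each of $z_1,\dots,z_M$ and the rest to $z_0$. This is possible because $M\le8n$. Obtain $\rho_j$ by moving the mass of $z_j$ to $z_0$.

Independence gives $1-F_{\rho_j}(z_j)>\varepsilon^2$. So under $\rho_j$ the estimator rejects $z_j$ with probability at least $3/4$. The laws of the sample under $\rho_0$ and $\rho_j$ differ by at most $np=1/8$ in total variation. Hence, under $\rho_0$, the fraction $R$ of rejected points among $z_1,\dots,z_M$ has $\mathbb ER\ge5/8$.

On the other hand, with probability at least $3/4$ we have $R\le\alpha/(pM)\le4/11$. Thus $\mathbb ER\le4/11+1/4<5/8$, a contradiction. The upper bound on $\varepsilon_n^*$ is Theorem 1, since $e^{-50/14}<1/4$. ∎

**Proof of Corollary 1.** It suffices to show $w_N(A)\asymp N^{-\nu/d}$.

Cover $A$ by $O(r^{-d})$ balls of radius $r$. Let $V$ be spanned by the representers of the derivatives of order less than $\nu$ at their centers. The embedding $H^{\nu+D/2}\subset C^\nu$ and Taylor's formula give $|f|\le Cr^\nu\|f\|$ on $A$ for $f\perp V$. This proves the upper bound.

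Conversely, $A$ contains $4N$ points that are $r$-separated, with $r\asymp N^{-1/d}$. A smooth bump of height one and radius $r\le1$ has norm at most $Cr^{-\nu}$. The points are therefore $cr^\nu$-independent, and Proposition 1(ii) applies. ∎

**Proof of Theorem 3.** Let $m=2n^2$. Draw $y_1,\dots,y_m,x$ independently from $\rho$, and draw indices $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,m\}$. Build $Y_m$ from the $y_i$, and run $\hat X$ on $y_{i_1},\dots,y_{i_n}$.

Given the $y_i$, the input of $\hat X$ is an i.i.d. sample from their empirical measure. If $x\notin Y_m$, the hypothesis therefore forces $x\notin\hat X$ with conditional probability at least $3/4$. The indices repeat with probability at most $n^2/(2m)=1/4$. Hence
$$\mathbb P(x\notin\hat X,\ \text{indices distinct})\ge\tfrac12\,\mathbb P(x\notin Y_m).$$
Given distinct indices, the input and $x$ are i.i.d. from $\rho$. The left-hand side is thus at most $\mathbb E\rho(X\setminus\hat X)$. ∎

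## C Proofs for Section 5

We use four classical facts. The first three are found in, or follow from the resolution theorems of, [8]. The last is from [17].

1. *Uniformization.* A compact real analytic set of dimension at most $d$ is the image of a compact real analytic manifold of dimension at most $d$ under a real analytic map.
2. *Łojasiewicz inequality.* If $f$ is real analytic on an open set and has a zero there, then on each compact subset $|f|\ge c\operatorname{dist}(\cdot,\{f=0\})^\mu$ for some $c,\mu>0$.
3. *Sublevel sets.* If $f\not\equiv0$ is real analytic near a closed cube, then $\{|f|<t\}$ has measure at most $Ct^\beta$ in the cube, for some $C,\beta>0$.
4. *Remez inequality.* If $Q\subset\mathbb R^d$ is a cube, $E\subset Q$ has positive measure, and $p$ is a real polynomial of degree at most $m$, then $\sup_Q|p|\le(4d|Q|/|E|)^m\sup_E|p|$.

**Proof of Proposition 2.** Cover the manifold in Fact 1 by finitely many closed coordinate cubes, adding dummy variables if necessary. This gives (P). Fact 2 and a finite cover of $Z$ give (E), after the local equations are rescaled. All three conditions persist when $B$ increases.

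For (M), let $J_j$ be the $d$-dimensional Jacobian of $\varphi_j$. Maps with $J_j\equiv0$ have $\mathrm{vol}_d$-null images and can be discarded, because the union of the other images is compact and dense in $Z$.

Fix a remaining map and $0<t\le1$. Where $J_j\ge t$, the least singular value of $D\varphi_j$ is at least $ct$. Since the second derivatives are bounded, $\varphi_j$ is injective on the part of $\{J_j\ge t\}$ inside any cube of side $c't$. Its multiplicity on $\{J_j\ge t\}$ is therefore at most $Ct^{-d}$. The area formula and Fact 3, applied to $J_j^2$, give
$$|\varphi_j^{-1}(U)|\le Ct^{-d-1}\rho(U)+Ct^{\beta}$$
for some $\beta>0$. Take $t=\rho(U)^{1/(d+2)}$, or let $t\to0$ if $\rho(U)=0$. ∎

From now on, constants depend only on $B$ and $D$. Since $K(x,y)=\int_0^\infty e^{-s}e^{-s|x-y|^2}ds$, the spectral density of $K$ is
$$\mu(\xi)=\int_0^\infty e^{-s}(4\pi s)^{-D/2}e^{-|\xi|^2/(4s)}\,ds .$$
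Restricting the integral to $s\in[1+|\xi|/2,\,2+|\xi|/2]$ gives $\mu(\xi)\ge ce^{-2|\xi|}$. Consequently,
$$\|g\|^2\le C\int|\hat g(\xi)|^2e^{2|\xi|}\,d\xi .\tag{3}$$
Also, $\int e^{-2\xi\cdot v}\mu(\xi)\,d\xi=(1-4|v|^2)^{-1}$ for $|v|<1/2$. By the Cauchy–Schwarz inequality, every $f\in\mathcal H$ extends holomorphically to $\{y+iv:|v|<1/4\}$, with modulus at most $2\|f\|$.

**Lemma 3.** Assume (P). There is $r_0>0$ with the following property. For $0<q\le1/2$, split $[-1,1]^d$ into $L^d$ equal cubes, where $L=\lceil\sqrt d/(qr_0)\rceil$. For $f\in\mathcal H$, $m\geq1$ and each such cube $Q$, the Taylor polynomial $p$ of $f\circ\varphi_j$ of degree less than $m$ at the center of $Q$ satisfies
$$\sup_Q|f\circ\varphi_j-p|\le4q^m\|f\|.$$
Moreover, $w_N(Z)\le C\exp(-cN^{1/d})$.

*Proof.* By Cauchy's estimates, $|\operatorname{Im}\varphi_j|<1/4$ on a complex $r_0$-neighborhood of the cube. There $f\circ\varphi_j$ is holomorphic and bounded by $2\|f\|$. Each point of $Q$ is within $qr_0$ of the center, so the homogeneous Taylor term of degree $k$ is at most $2q^k\|f\|$ on $Q$. Summing over $k\ge m$ gives the first claim.

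Now take $q=1/2$. The Taylor coefficients are at most $BL^dm^d$ bounded linear functionals of $f$. If $V$ is the span of their representers, then $|f|\le4\cdot2^{-m}\|f\|$ on $Z$ for $f\perp V$. This proves the width bound. ∎

**Lemma 4.** Assume (E). There are $\kappa\in(0,1)$ and $C$ with the following property. Let $x_1,\dots,x_n\in Z$, $0<\gamma<1$ and $\Lambda\ge1$. If
$$f(x)^2\le\Lambda^2\Big(\sum_if(x_i)^2+\gamma\|f\|^2\Big)\quad\text{for all }f\in\mathcal H,\tag{4}$$
then $\min\{\operatorname{dist}(x,Z),1\}\le C(\Lambda\sqrt n\,\gamma^\kappa)^{1/B}$.

*Proof.* Put $t=\min\{\operatorname{dist}(x,Z),1\}$. For every integer $m\ge1$ we construct $g\in\mathcal H$ with
$$\|g\|\le e^{C_1m},\qquad\sup_Z|g|\le2e^{-m},\qquad|g(x)|\ge e^{-m/2}\big((t/B)^B-2e^{-m}\big).\tag{5}$$

*Points near $Z$.* Suppose $t\le1/(6B)$, and translate a nearest point of $Z$ to the origin. Let $p$ be the Taylor polynomial of $f_0$ of degree less than $m$. The homogeneous term of degree $k$ is bounded by $(B|y|)^k$. Hence
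$$|p(y)|\le e^{m(1+B|y|)}\ \text{ on }\mathbb C^D,\qquad|f_0(y)-p(y)|\le2e^{-m}\ \text{ for }B|y|\le1/e .$$
Define $g(y)=p(y)\exp(-18B^2m\sum_ky_k^2)$.

At points of $Z$ with $B|y|\le1/e$, we have $|g|\le2e^{-m}$ because $f_0$ vanishes there. At real points with $s=B|y|>1/e$, we have $|g|\le e^{m(1+s-18s^2)}\le e^{-m}$. At $x$, the Gaussian factor is at least $e^{-m/2}$, and (E) gives the last inequality in (5).

*Points far from $Z$.* If $t>1/(6B)$, take $g(y)=\exp(-36B^2m\sum_k(y_k-x_k)^2)$. Then $g(x)=1$ and $|g|\le e^{-m}$ on $Z$.

*The norm.* In both cases $g$ is entire, has Gaussian decay in horizontal strips, and satisfies $\int|g(y+iv)|^2dy\le e^{Cm}$ for $|v|\le\sqrt D$. Apply Plancherel's theorem with $v=\pm\sqrt D\,e_k$ for $k=1,\dots,D$ and sum. This bounds the integral in (3) by $e^{C'm}$, and proves (5).

*Conclusion.* Inserting $g$ in (4) gives
$$(t/B)^B\le\Lambda e^{-m/2}\big(4\sqrt n+\sqrt\gamma\,e^{(C_1+1)m}\big).$$
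Choose $m=\lceil\log(1/\gamma)/(2C_1+2)\rceil$. The last term in parentheses is then at most $e^{C_1+1}$, and $e^{-m/2}\le\gamma^\kappa$ with $\kappa=1/(4C_1+4)$. ∎

**Proof of Theorem 4.** Almost surely the sample lies in $Z$. By Lemmas 2(i) and 3, once $\alpha n$ exceeds a constant,
$$\gamma:=\gamma_n+e^{-n}\le\exp(-c_1(\alpha n)^{1/d}).\tag{6}$$

(i) Points of $X_n$ satisfy (4) with $\Lambda=1$. Apply Lemma 4 and (6). The assumption $(\alpha n)^{1/d}\ge C\log n$ absorbs the factor $\sqrt n$ and the constant.

(ii) By (1), points of $X_n^\theta$ satisfy (4) with $\Lambda=\gamma^{-\theta/2}$. For $\theta\le\kappa$ we have $\Lambda\gamma^\kappa\le\gamma^{\kappa/2}$. As in (i), all these points are within $\varepsilon_n$ of $Z$.

It remains to prove $Z\subset X_n^\theta$. We work on the event $\rho(X_n)\ge1-\alpha$, whose probability is bounded by Theorem 1. Use Lemma 3 with $q=(8d)^{-2/\theta}$. Each small cube $Q$ has volume at least $(c_2q)^d$. By (M) and $\alpha\le e^{-C/\theta}$,
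$$|\varphi_j^{-1}(Z\setminus X_n)|\le B\alpha^{1/B}\le|Q|/2 .$$
So $E=Q\cap\varphi_j^{-1}(X_n)$ fills at least half of $Q$.

Let $\|f\|=1$ and $\eta^2=\sum_if(x_i)^2+\gamma$. Then $|f|\le\eta$ on $X_n$. We claim that
$$\sup_Z|f|\le44d\,\eta^{1-\theta/2}.\tag{7}$$
This is clear if $\eta\ge1$. Otherwise let $m=\lceil\log(1/\eta)/\log(1/q)\rceil$, so that $q^m\le\eta$ and $(8d)^m\le8d\,\eta^{-\theta/2}$. The Taylor polynomial $p$ of Lemma 3 is bounded by $5\eta$ on $E$. By the Remez inequality it is bounded by $40d\,\eta^{1-\theta/2}$ on $Q$. Adding the remainder $4\eta$ proves (7).

Since $\eta^2\ge\gamma$, equations (1) and (7) give, for every $z\in Z$,
$$1-F_n^\gamma(z)\le(44d)^2\gamma^{1-\theta/2}\le\gamma^{1-\theta}.$$
The last step uses (6) and $\theta(\alpha n)^{1/d}\ge C\log n$. ∎

**Proof of Theorem 5.** Here constants depend only on $D$.

*The family.* Let $m=\lceil(2n)^{1/d}\rceil$ and $M=m^d$. For $a\in\mathbb R^M$ let
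$$g_a(y)=\sum_{\beta\in\{0,\dots,m-1\}^d}a_\beta\,y_1^{\beta_1}\cdots y_d^{\beta_d}.$$
We take $|a|=r:=6^{-dm}/100$. Then $|g_a|\le1/100$ on the complex ball of radius $3$, and $g_a$ is $1/100$-Lipschitz on the real ball of radius $2$.

Let $\mathbb S^d$ be the unit sphere in the first $d+1$ coordinates. Let $Z_a$ and $\rho_a$ be the images of $\mathbb S^d$ and its uniform measure under $\omega\mapsto(1+g_a(\omega))\omega$.

These pairs lie in $\mathcal A(B_0,d)$ for a fixed $B_0$. For (P) and (M), parametrize the sphere by the radial projections of the faces of $[-1,1]^{d+1}$. For (E), write $y=(y',y'')$ with $y'\in\mathbb R^{d+1}$, and use a fixed multiple of
$$\big(|y'|-1-g_a(y'/|y'|)\big)^2+|y''|^2 .$$
This function has a uniformly bounded holomorphic extension to balls of fixed radius about the points of $Z_a$. It vanishes on $Z_a$ and is at least $\operatorname{dist}(y,Z_a)^2$ at real points.

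*Separation.* Expansion in products of Chebyshev polynomials on $[-d^{-1/2},d^{-1/2}]^d$ gives
$$|a-a'|\le e^{Cm}\sup_{\mathbb S^d}|g_a-g_{a'}| .$$
The function $|y|-1-g_{a'}(y/|y|)$ vanishes on $Z_{a'}$, and has gradient at most $2$ in the annulus $0.9<|y|<1.1$ of $\mathbb R^{d+1}$. Evaluating it on $Z_a$ gives
$$d_H(Z_a,Z_{a'})\ge\tfrac12\sup_{\mathbb S^d}|g_a-g_{a'}|\ge\tfrac12e^{-Cm}|a-a'| .\tag{8}$$

*Indistinguishable pairs.* Draw $a$ uniformly from the sphere of radius $r$, independently of the directions $\omega_1,\dots,\omega_n$ of the sample. The data are determined by these directions and the $n$ linear functionals $a\mapsto g_a(\omega_i)$. Let $\Pi$ be the orthogonal projection onto their common kernel, whose dimension is at least $M/2$.

Put $a'=a-2\Pi a$. Given the directions, $a'$ has the same law as $a$ and produces the same data. Since $\mathbb E|\Pi a|^2\ge r^2/2$ and $|\Pi a|\le r$, we have $|a-a'|\ge r$ with probability at least $1/3$.

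On this event, (8) shows that any estimate is at distance at least $re^{-Cm}/4$ from one of $Z_a$ and $Z_{a'}$. By symmetry, it is that far from $Z_a$ with probability at least $1/6$. Finally, $re^{-Cm}/4\ge\exp(-C'n^{1/d})$. ∎
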